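# When Generalized Isotonic Regression Inherits Consistency

Claude

*Autonomous unpublished manuscript*

Let a continuous isotone function on $E_\beta$, or on the open unit cube, be observed with independent, identically distributed errors at points of which every rectangle receives a positive proportion. Let $\hat m_n$ be the max–min estimator formed from a symmetric, monotone, translation equivariant statistic $M$ of the responses. Robertson and Wright (1975) proved that $\hat m_n$ is consistent when the error probabilities of $M$ decay exponentially. We show that strong consistency of $M$ suffices in two cases, and we bound the error probabilities of $\hat m_n$ by those in the strong law for $M$. In the first case $M$ has the averaging property, the error distribution is arbitrary, and antichains of observation points have size $o(n)$. In the second the averaging property is dropped, the points satisfy a bracketing condition, and the error distribution satisfies a regularity condition which holds for all log-concave densities. For $\beta\ge2$ this regularity condition is also necessary if the conclusion is to hold for every such $M$.

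*Key words and phrases.* Isotonic regression, strong consistency, Cauchy mean value property, ladder epochs, coupling.

## 1. Introduction

Suppose that $X_i=m(t_i)+\xi_i$, $i=1,2,\dots$, where the $t_i$ are given points of a partially ordered set, $m$ is isotone and the errors $\xi_i$ are independent. Every location statistic $M$ yields an isotone estimator of $m$ through a max–min formula. The main result of Robertson and Wright (1975), their Theorem 2.7, concerns the coordinatewise order in several dimensions. It assumes that the points are evenly spread and that $M$ has exponentially small error probabilities, and it concludes that the estimator has them too. Those authors asked whether the strong consistency results of Brunk (1970) for the mean extend to general statistics without the exponential hypothesis. They also asked whether a first moment suffices for the mean in several dimensions.

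The second question was answered by Wright (1979); see also Smythe (1980). The later work known to us treats particular statistics. Han, Wang, Chatterjee and Samworth (2019) and Han (2021) bound the risk of least squares. Henzi, Ziegel and Gneiting (2021) prove uniform consistency for conditional distribution functions. On the line, Álvarez and Yohai (2012) treat M-estimators and Mösching and Dümbgen (2020) treat quantiles.

We take up the first question, in every dimension, for identically distributed errors and statistics which depend on the responses only. In Section 2 we show that the exponential hypothesis can be replaced by strong consistency of $M$ whenever $M$ has the averaging property. For $\beta\ge2$ we then determine exactly the error distributions for which this can be done for all $M$. Section 3 contains examples.

## 2. Consistency

Let $T$ be $E_\beta$ or $(0,1)^\beta$, $\beta\ge1$, with the coordinatewise order $\ll$, and let $m$ be continuous and isotone. Unless stated otherwise, the $\xi_i$ are independent with a common distribution function $F$. The statistic $M$ is a real function of finite nonempty lists of real numbers, and we always assume the following four properties.

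(a) $M$ is Borel measurable on lists of each length.

(b) $M$ does not depend on the order of the list.

(c) Adding a constant to every entry adds that constant to $M$.

(d) $M$ is nondecreasing in each entry.

The union of two lists means their concatenation. The *averaging*, or Cauchy mean value, property is assumed only where stated.

(e) The value of $M$ on the union of two lists lies between its values on the two lists.

The letters $L,L'$ denote upper layers, that is, sets which contain every point above any of their points. For $j\le n$ put

$$\hat m_n(t_j)=\max_{L\ni t_j}\ \min_{L'\not\ni t_j}M\{X_i: i\le n,\ t_i\in L-L'\}.\tag{2.1}$$

Let $\bar m_n$ be defined with max and min interchanged. Both are extended to $T$ in any isotone, measurable way. For a compact $K\subset T$ let $\Delta_n=\sup_{t\in K}|\hat m_n(t)-m(t)|$. We write $[n]=\{1,\dots,n\}$ and $\xi_A=(\xi_i)_{i\in A}$. The constants $C,c>0$ and $\rho\in(0,1)$ do not depend on $n$ and may change from line to line.

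We assume throughout that

$$\liminf_{n}\ n^{-1}\operatorname{card}\{i\le n:t_i\in U\}>0\quad\text{for every nondegenerate rectangle }U\subset T.\tag{2.2}$$

Two further conditions on the points will be used. Let $w_n$ be the largest number of pairwise incomparable points among $t_1,\dots,t_n$. The first condition is

$$w_n/n\to0.\tag{2.3}$$

The second is a bracketing condition.

(2.4) For each $\eta>0$ there are finitely many pairs $R_0\subset B_0\subset T$, each with $\limsup_n n^{-1}\operatorname{card}\{i\le n:t_i\in B_0-R_0\}\le\eta$, such that every upper layer satisfies $R_0\subset L\subset B_0$ for one of the pairs.

Condition (2.3) is automatic if $\beta=1$. It follows from (2.4), because upper layers pick out all $2^{w_n}$ subsets of a largest antichain, while under (2.4) they pick out at most $C2^{2\eta n}$ subsets of the sample. In turn, (2.4) follows from condition (2.10) of Robertson and Wright (1975) by their Lemma 2.6. The grid brackets of that lemma also show that (2.2) and (2.4) hold for almost every sample from a positive density on $T$.

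We call $F$ *regular* if for each $\delta>0$ there is a $\kappa>0$ such that

$$F(x+\delta)-F(x)\ge\kappa\min\{F(x),\,1-F(x+\delta)\}\quad\text{for all }x.\tag{2.5}$$

A log-concave density is bounded below by a multiple of $\min(F,1-F)$, so it is regular. So is every distribution whose support is a compact interval. A distribution with a gap in its support, or with no exponential moment, is not.

**THEOREM 2.1.** *Assume (a) through (d) and (2.2), and let $M(\xi_{[n]})\to0$ almost surely. Suppose that either*

(I) *$M$ satisfies (e), and (2.3) holds; or*

(II) *$F$ is regular, and (2.4) holds.*

*Then $\Delta_n\to0$ almost surely for every compact $K\subset T$. Moreover, for $0<\varepsilon<\varepsilon'$ there are constants $C,c,\rho$ such that for all $n$*

$$P[\Delta_n>\varepsilon']\le C\,P\Big[\sup_{k\ge cn}|M(\xi_{[k]})|>\varepsilon\Big]+C\rho^n.\tag{2.6}$$

**THEOREM 2.2.** *Assume (a) through (d), (2.2) and (II). If $M(\xi_{[n]})\to0$ in probability, then $\Delta_n\to0$ in probability for every compact $K\subset T$.*

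An exponential bound for $M$ makes the right side of (2.6) exponentially small, but slower rates are carried over as well. The two theorems will be proved together, after three lemmas. The first lemma is the usual reduction for max–min estimators.

**LEMMA 2.3.** *Let $\delta>0$. There are finitely many pairs $(t_j,s)$, with $s\in T$ exceeding $t_j$ in every coordinate, such that for large $n$*

$$\sup_K(\hat m_n-m)\le\delta+\max_{(t_j,s)}\ \max_{A\in\mathcal A_n}M(\xi_A),$$

*where $\mathcal A_n$ consists of the sets $\{i\le n:t_i\in L,\ t_i\ll s\}$ with $L\ni t_j$. The same holds for $\bar m_n$. Every $A\in\mathcal A_n$ contains $J\cap[n]$, where $J=\{i:t_j\ll t_i\ll s\}$ has positive lower density. Under (2.3), $\log\operatorname{card}\mathcal A_n=o(n)$.*

PROOF. By continuity, (2.2) and compactness, we can choose the pairs so that each $t\in K$ satisfies $t\ll t_j$ and $m(s)\le m(t)+\delta$ for one of them. In either max–min formula take $L'$ to be the complement of $\{u:u\ll s\}$. Since $X_i\le m(s)+\xi_i$ when $t_i\ll s$, the bound follows from (c) and (d).

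By the theorem of Dilworth (1950), the distinct points among $t_1,\dots,t_n$ can be split into $w_n$ chains. An upper layer meets each chain in a final segment. Hence, by the inequality of the arithmetic and geometric means, $\operatorname{card}\mathcal A_n\le(1+n/w_n)^{w_n}$. ∎

The next lemma handles case (I). Under (e), the lists on which $M$ exceeds a given level behave like sums which exceed zero. This lets us use the ladder epochs and time reversal of random walk theory (Feller (1971), Chapter XII), although no sum is present. For real random walks with undefined mean, the domination of the positive terms by the negative ones was studied by Erickson (1973).

**LEMMA 2.4.** *Assume (e), and let $M(\xi_{[n]})\to0$ almost surely. Let $J$ be a set of integers of positive lower density. Let $\mathcal A_n$ be a family of subsets of $[n]$, each containing $J\cap[n]$, with $\log\operatorname{card}\mathcal A_n=o(n)$. Fix $\varepsilon>0$ and put $q(x)=P[\sup_{k\ge x}M(\xi_{[k]})>\varepsilon]$. Then the events $H_n=[\max_{A\in\mathcal A_n}M(\xi_A)>\varepsilon]$ occur only finitely often almost surely, and $P(H_n)\le Cq(cn)+C\rho^n$.*

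PROOF. Call a list *high* if it is nonempty and $M$ exceeds $\varepsilon$ on it, and *low* otherwise. By (e), unions of low lists are low and unions of high lists are high. Consequently a low list stays low when a high sublist is deleted. By (d), it also stays low when entries are decreased. A number is high if its one-term list is high. If $\xi_1$ is almost surely low there is nothing to prove, so we assume the contrary. Write $(k,n]$ for the list $\xi_{k+1},\dots,\xi_n$.

*Step 1: ladder epochs.* Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first $n>\sigma_j$ for which $(\sigma_j,n]$ is high. The finite $\sigma_j$ are the ladder epochs. For each positive epoch the list $(0,\sigma_j]$ is high, so there are only finitely many epochs. Hence $p=P[\sigma_1=\infty]$ lies in $(0,1)$.

Let $\phi(k)$ be the probability that some epoch is at least $k$. Then $0<\phi(k)\le\min\{q(k),1-p\}$ for $k\ge1$. Restarting at the first epoch which is at least $k$ gives

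$$\phi(k+l)\ge\phi(k)\phi(l).\tag{2.7}$$

Let $\tau$ be the first $n\ge1$ for which $(0,n]$ is low. By time reversal, $P[\tau>k]$ is the probability that $(i,k]$ is high for all $0\le i<k$. On that event $k$ is an epoch, as one sees by taking $i$ to be the last epoch before $k$. An epoch is the last one with conditional probability $p$. Therefore

$$P[\tau>k]\le\frac{\phi(k)-\phi(k+1)}{p},\qquad \sum_{k\ge0}\frac{P[\tau>k]}{\phi(k)^{1/2}}\le\frac2p.\tag{2.8}$$

The second inequality follows from the first by telescoping, using $(x-y)/\sqrt x\le2(\sqrt x-\sqrt y)$ for $0\le y\le x$. In particular $E\tau<\infty$.

*Step 2: long intervals.* We claim that almost surely

$$\text{for all large }n,\quad (k,n]\text{ is low for every }0\le k\le n/2.\tag{2.9}$$

Extend the errors to a two-sided independent sequence. Call $l$ a cut if all the lists $(k,l]$, $k<l$, and $(l,n]$, $n>l$, are low. This event has probability $p^2$, so by the ergodic theorem the cuts have density $p^2$. For large $n$ there is therefore a cut $l\in[n/2,n]$, and $(k,n]$ is the union of the low lists $(k,l]$ and $(l,n]$.

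*Step 3: the large errors.* Let $J'$ consist of every second element of $J$. Choose $\gamma>0$ so that, for large $n$, both $J'$ and $J-J'$ have at least $2\gamma n$ elements in $[n]$. Choose a high number $b$ such that $P[\xi_1\ge b]>0$ and

$$\mu=\sum_{k\ge1}\phi(k)^{-1/2}P[\tau>k,\ \xi_1>b]\le\gamma/2.$$

If the essential supremum of $\xi_1$ is an atom, it serves as $b$. Otherwise let $b$ increase to it, and use (2.8) and dominated convergence. Call an entry *heavy* if it exceeds $b$ and *light* otherwise. Heavy entries are high.

Go through the indices $i\notin J'$ in increasing order. If $\xi_i$ is heavy, attach to it successive unused terms of the sequence $(\xi_j)_{j\in J'}$ until the resulting list first becomes low. Let $V_i$ be the number of terms attached, with $V_i=0$ if $\xi_i$ is light. By the strong Markov property the $V_i$ are independent and identically distributed, and

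$$P[V_i\ge k]=P[\tau>k,\ \xi_1>b]\qquad(k\ge1).$$

Thus $EV_i\le\mu$. Let $W_n$ be the sum of the $V_i$ over $i\in[n]-J'$.

Let $G_n$ be the event that $W_n\le\gamma n$ and that the terms of $\xi_{J'\cap[n]}$ after the first $W_n$ form a low list. On $G_n$, the union of $\xi_{J'\cap[n]}$ with all heavy entries of $\xi_{[n]-J'}$ is a union of low lists. Deleting heavy entries, we obtain:

(2.10) On $G_n$, the union of $\xi_{J'\cap[n]}$ with any selection of heavy entries of $\xi_{[n]-J'}$ is low.

By the strong law, and by (2.9) applied to $(\xi_j)_{j\in J'}$, almost surely $G_n$ occurs for all large $n$. Given the errors outside $J'$, $W_n$ is a stopping time for $(\xi_j)_{j\in J'}$. Hence for large $n$

$$P(G_n^c)\le P[W_n>\gamma n]+q(\gamma n).$$

To bound the first term, put $l=\lfloor\gamma n/8\rfloor$ and $\lambda=(4l)^{-1}\log(1/\phi(l))$. For $1\le k\le l$, (2.7) gives

$$\phi(l)\ge\phi(k)^{\lceil l/k\rceil}\ge\phi(k)^{2l/k},$$

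so that $e^{\lambda k}\le\phi(k)^{-1/2}$. It follows that

$$Ee^{\lambda\min(V_i,l)}\le1+\lambda\sum_{k=1}^le^{\lambda k}P[V_i\ge k]\le e^{\lambda\gamma/2}.$$

By Markov's inequality, the sum of the truncated variables exceeds $\gamma n$ with probability at most $e^{-\lambda\gamma n/2}\le\phi(l)$. By (2.8), the probability that truncation changes any term is at most

$$nP[\tau>l]\le\frac{2n}{l}\sum_{l/2\le k\le l}P[\tau>k]\le\frac{2n}{pl}\,\phi(\lceil l/2\rceil).$$

Thus $P(G_n^c)\le Cq(cn)$ for large $n$.

*Step 4: the remaining errors.* Let $u$ be the expected number of fresh errors which must be attached to the number $b$ to produce a low list. A larger initial entry needs at least as many, so $uP[\xi_1\ge b]\le E\tau<\infty$. Fix $\theta\in(0,1)$ with $\theta u<1/2$.

Attach errors successively to $\lceil\theta N\rceil$ copies of $b$, as in Step 3. The strong law and (2.9) show that, almost surely, the union of $(0,N]$ with these copies is low for all large $N$. Fix an $N$ for which this event has probability at least $1-\theta/4$, and call a block of $N$ errors *good* if it has this property. Deleting high entries and decreasing others, we see that the light entries of a good block, together with any $\lceil\theta N\rceil$ or fewer numbers not exceeding $b$, form a low list.

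For $A\in\mathcal A_n$ the set $A-J'$ has at least $2\gamma n$ elements. Divide it into $g\ge cn$ blocks of size $N$ and a remainder of size less than $N$. By Hoeffding's inequality, at most $\theta g/3$ blocks are bad, except with probability $\exp(-g\theta^2/72)$. In that case the bad blocks and the remainder contain at most $(\theta g/3+1)N$ entries, while the good blocks have room for at least $2\theta gN/3$. So for large $n$ the light entries of $\xi_{A-J'}$ form a union of low lists. Since $\operatorname{card}\mathcal A_n=e^{o(n)}$, this holds for all $A\in\mathcal A_n$ outside an event of probability at most $C\rho^n$.

Finally, $\xi_A$ is the union of these light entries and a list of the kind in (2.10). The bound on $P(H_n)$ follows, and the Borel–Cantelli lemma gives the almost sure statement. ∎

Without (e), we compare all subsamples in a bracket with one ordinary sample. Transport from the two-sided exponential law is a familiar device in the study of concentration (Talagrand (1991)). Bobkov and Houdré (2000) characterize a concentration property in the supremum distance by a condition closely related to (2.5).

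**LEMMA 2.5.** *Let $F$ be regular and $\delta>0$. There is an $h>0$ with the following property. Let $R\subset B$ be sets of integers, with $R$ of positive lower density. Let $r_n$ and $b_n$ be the numbers of their elements in $[n]$, and suppose that $b_n\le e^{h/3}r_n$ for large $n$. Put*

$$D_n=\max\{M(\xi_A):R\cap[n]\subset A\subset B\cap[n]\}.$$

(i) *The errors can be defined on one probability space with a sequence $\{\xi_i'\}$ of the same law so that*

$$P\Big[D_n>\delta+\max_{r_n\le k\le b_n}M(\xi'_{[k]})\Big]\le C\rho^n.$$

(ii) *If $P[M(\xi_{[k]})>\varepsilon]\to0$, then $P[D_n>\varepsilon+\delta]\to0$.*

PROOF. Let $G$ be the distribution function of the Laplace density $e^{-|z|}/2$, and let $Q(z)=\inf\{x:F(x)\ge G(z)\}$. We may suppose that $\xi_i=Q(Z_i)$ with independent Laplace variables $Z_i$.

Choose $h$ with $e^{2h}-1\le\kappa$, where $\kappa$ is as in (2.5). Then $Q(z+2h)\le Q(z)+\delta$ for all $z$. Otherwise $x=Q(z)$ would satisfy $F(x)\ge G(z)$ and $F(x+\delta)<G(z+2h)$, and (2.5) would give

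$$G(z+2h)-G(z)>\kappa\min\{G(z),1-G(z+2h)\}.$$

But $G'=\min(G,1-G)$, so the left side is at most $e^{2h}-1$ times this minimum.

For a list $z$, let $N_z^+(x)$ count the entries greater than $x$, and let $N_z^-(x)$ count those not greater than $-x$. Suppose that two lists $z,z'$ of equal length satisfy

$$N_z^+(x+h)\le N^+_{z'}(x)\quad\text{and}\quad N^-_{z'}(x+h)\le N_z^-(x)\qquad\text{for all }x\ge0.\tag{2.11}$$

Then $N_z^+(x+2h)\le N_{z'}^+(x)$ for every real $x$. For $x\ge0$ this follows from the first inequality. For $x\le-h$ it follows from the second, on taking complements. For $-h<x<0$ we use $N_z^+(h)\le N_{z'}^+(0)$. Hence each order statistic of $z$ exceeds the corresponding one of $z'$ by at most $2h$. By (b), (c) and (d), (2.11) therefore implies

$$M(Q(z))\le M(Q(z'))+\delta,$$

where $Q$ acts on each entry.

(i) Let $a_1,a_2,\dots$ be the successive values $Z_i-h$ with $i\in B$ and $Z_i>h$. Let $a_1',a_2',\dots$ be the successive values $Z_i-h$ with $i\in R$ and $Z_i\le0$. Condition on which of $(-\infty,0]$, $(0,h]$, $(h,\infty)$ contains each $Z_i$. Lack of memory then shows that all the $a_l$ and $a'_l$ are independent, with the Laplace law conditioned on $(0,\infty)$ and on $(-\infty,-h]$ respectively.

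Take an independent Laplace sequence $\{Y_i\}$. Replace its $l$th positive term by $a_l$, and its $l$th term in $(-\infty,-h]$ by $a_l'$, for every $l$. The result $\{Z_i'\}$ is again an independent Laplace sequence. Put $\xi_i'=Q(Z_i')$.

Consider the inequalities

$$\operatorname{card}\{i\in B\cap[n]:Z_i>h\}\le\operatorname{card}\{i\le r_n:Y_i>0\},$$

$$\operatorname{card}\{i\le b_n:Y_i\le-h\}\le\operatorname{card}\{i\in R\cap[n]:Z_i\le0\}.$$

In each, the left side is binomial with mean at most $e^{-2h/3}r_n/2$ and the right side is binomial with mean $r_n/2$. So both hold outside an event of probability at most $C\rho^n$.

Suppose they hold, and let $A$ be as in the definition of $D_n$, with $k$ elements. Every entry of $Z_A$ above $h$ reappears, decreased by $h$, in $Z'_{[k]}$. Every entry of $Z'_{[k]}$ in $(-\infty,-h]$ is an entry of $Z_{R\cap[n]}$ decreased by $h$. Both correspondences are one-to-one. Thus (2.11) holds for $z=Z_A$ and $z'=Z'_{[k]}$, which proves (i).

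(ii) Fix a large integer $l$. For large $n$ define $0<x_0<x_1$ by $r_ne^{-x_0}/2=l$ and $r_ne^{-x_1}/2=1/l$, and put $\omega(x)=e^{-h/3}r_ne^{-x}/2$.

For a Laplace sample whose size lies between $r_n$ and $b_n$, the ratios $N^\pm(x)/EN^\pm(x)$, $x\ge0$, are martingales with variance at most $1/EN^\pm(x)$. By Doob's inequality they stay in $[e^{-h/3},e^{h/3}]$ on $[0,x_0+h]$ with probability at least $1-C/l$, where $C$ depends only on $h$. On that event

$$N^\pm(x+h)\le\omega(x)\le N^\pm(x)\qquad(0\le x\le x_0).$$

Apply this to $Z_{B\cap[n]}$ and $Z_{R\cap[n]}$, and apply Markov's inequality to $N^+(x_1+h)$. Outside an event of probability $C/l$, every list $z=Z_A$ in the definition of $D_n$ then satisfies

$$N_z^+(x+h)\le\omega(x)\le N_z^-(x)\ \ (0\le x\le x_0),\qquad N_z^+(x_1+h)=0.\tag{2.12}$$

For a Laplace sample $z'$ of size $k\in[r_n,b_n]$, consider the three events

$$\big[N_{z'}^-(x+h)\le\omega(x)\le N_{z'}^+(x)\text{ on }[0,x_0]\big],\qquad[N_{z'}^+(x_1)\ge l],\qquad[N^-_{z'}(x_0)=0].$$

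The first has probability at least $1/2$ if $l$ is large. For fixed $l$, Poisson approximation bounds the probabilities of the other two away from zero, uniformly in $k$ and in large $n$. All three events are increasing in $z'$. By the inequality of Harris (1960), their intersection has probability at least the product of these bounds.

For large $n$ this product exceeds $P[M(\xi_{[k]})>\varepsilon]$ for all $k\ge r_n$. So for each $k\in[r_n,b_n]$ there is a list $z'$ in the intersection with $M(Q(z'))\le\varepsilon$. Any $z$ of length $k$ satisfying (2.12) satisfies (2.11) with this $z'$. This is immediate for $x\le x_0$. For $x>x_0$ we have $N^-_{z'}(x+h)=0$, while $N_z^+(x+h)$ is at most $l\le N_{z'}^+(x)$ if $x\le x_1$ and is zero if $x>x_1$. Hence $\limsup_nP[D_n>\varepsilon+\delta]\le C/l$, and $l$ is arbitrary. ∎

PROOFS OF THEOREMS 2.1 AND 2.2. Reverse the order on $T$, change the signs of the observations, and replace $M(x)$ by $-M(-x)$. This preserves all the hypotheses and turns $-\hat m_n$ into the estimator $\bar m_n$ of $-m$. It therefore suffices to treat the maxima in Lemma 2.3, which we apply with $\delta=(\varepsilon'-\varepsilon)/2$. In case (I), Lemma 2.4 gives both conclusions of Theorem 2.1.

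In case (II), fix a pair $(t_j,s)$ and take $h$ from Lemma 2.5. To each pair $(R_0,B_0)$ in (2.4) associate

$$R=J\cup\{i:t_i\in R_0,\ t_i\ll s\},\qquad B=J\cup\{i:t_i\in B_0,\ t_i\ll s\}.$$

Since $J$ has positive lower density, we can take $\eta$ so small that $b_n\le e^{h/3}r_n$ for all these pairs and all large $n$. Each $A\in\mathcal A_n$ lies between $R\cap[n]$ and $B\cap[n]$ for one of them. So $\max_{A\in\mathcal A_n}M(\xi_A)$ is bounded by the largest of finitely many variables $D_n$.

Part (i) of Lemma 2.5 now gives (2.6). With the Borel–Cantelli lemma it also gives $\limsup D_n\le\delta$ almost surely. Part (ii) gives Theorem 2.2. As $\varepsilon$ and $\varepsilon'$ can be arbitrarily small, the proofs are complete. ∎

**COROLLARY 2.6.** *Let the errors be independent, with distribution functions $F_i$ satisfying $F^+\le F_i\le F^-$. If the hypotheses of Theorem 2.1 hold both for $F=F^+$ and for $F=F^-$, then $\Delta_n\to0$ almost surely.*

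PROOF. The quantile transformation gives $\xi_i^-\le\xi_i\le\xi_i^+$, where $\{\xi_i^\pm\}$ is a sample from $F^\pm$. By (d), we may use $\xi^+$ in the bound of Lemma 2.3 and $\xi^-$ in the reflected bound. ∎

Robertson and Wright (1975) allow arbitrary independent errors, and they allow $M$ to depend on the $t_i$. Theorems 2.1 and 2.2 do not cover that generality, but Lemma 2.3 does. Their hypothesis is $P[|M(\xi_A)|\ge\varepsilon]\le C\rho^{\operatorname{card}A}$ for all finite $A$, and summing it over $\mathcal A_n$ shows that their Theorem 2.7 holds with (2.3) in place of their (2.10). The use of antichains here follows Henzi, Ziegel and Gneiting (2021), who assume $w_n\le n^\gamma$ for some $\gamma<1$.

We now show that regularity is exactly what case (II) requires when $\beta\ge2$. We use the theorem of Dudley (1979) that Gaussian white noise $\mathbb W$ on the unit square is not sample bounded on the lower layers. Equivalently, $E\max_{L\in\mathcal F}\mathbb W(L)$ is unbounded as $\mathcal F$ ranges over finite families of upper layers.

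**THEOREM 2.7.** *Let $\beta\ge2$, $T=(0,1)^\beta$ and $m\equiv0$, and suppose that $F$ is not regular. Then there are a statistic $M$ satisfying (a) through (d) with $M(\xi_{[n]})\to0$ almost surely, a number $\delta>0$, integers $n_1<n_2<\cdots$ and an open cube $T_1\subset T$ with the following property. For almost every sequence $\{t_i\}$ of independent uniform points and every $t\in T_1$,*

$$P[\hat m_{n_j}(t)>\delta\text{ for all large }j]=1.$$

PROOF. We work with the joint law of the points and the errors, taken to be independent, and use Fubini's theorem at the end. Since (2.5) fails, there are $\delta>0$ and numbers $x_j$ such that

$$g_j=F(x_j+\delta)-F(x_j)<j^{-1}\min\{F(x_j),1-F(x_j+\delta)\}.$$

Put $\pi_j=1-F(x_j+\delta)$, $v_j=\pi_j(1-\pi_j)$ and $n_j=\lceil j/v_j\rceil$. Then $v_j>0$ and $g_j\le2v_j/j$. Hence $n_jv_j\to\infty$ and $n_jg_j\le4$.

For given $j$, let $\zeta_i$ be the indicator of $[\xi_i>x_j+\delta]$ minus $\pi_j$. For a rectangle $U\subset T$ put

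$$S_j(U)=\max_L\sum_{i\le n_j,\ t_i\in L\cap U}\zeta_i .$$

Rescaling the coordinates shows that $ES_j(U)$ depends only on the volume $u$ of $U$. Denote it by $\Psi_j(u)$. We need three facts.

First, replacing one pair $(t_i,\zeta_i)$ by an independent copy $(t_i',\zeta_i')$ changes $S_j(U)$ by at most $|\zeta_i|+|\zeta_i'|$. The inequality of Efron and Stein (1981) gives $\operatorname{Var}S_j(U)\le2n_jv_j$.

Second, for fixed $u>0$,

$$\Psi_j(u)/(n_jv_j)^{1/2}\to\infty.\tag{2.13}$$

To see this, restrict the maximum to a finite family of layers which depend on the first two coordinates only. Since $|\zeta_i|\le1$ and $n_jv_j\to\infty$, the normalized sums converge jointly in law to the corresponding values of white noise. Their second moments are bounded, so the expected maxima converge. Dudley's theorem now gives (2.13).

Third, $\Psi_j$ is nondecreasing, and for every positive integer $k$

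$$\Psi_j(u)\ge k\,\Psi_j(u/k^2).\tag{2.14}$$

Indeed, let $U_1,\dots,U_k\subset U$ be rectangles such that points in different ones are incomparable. Let $U^*$ be the set of points outside their union which lie above some point of it. For any upper layers $L_a$, the set $U^*\cup\bigcup_a(L_a\cap U_a)$ is an upper layer. The sum of the $\zeta_i$ over $U^*\cap U$ has mean zero, so $ES_j(U)\ge\sum_aES_j(U_a)$. Taking $k=1$ gives monotonicity. Taking $k$ rectangles along the antidiagonal in the first two coordinates gives (2.14).

Now let $\eta=1/(32\beta^2)$, $U_0=(0,1-\eta]^\beta$ and $T_1=(1-\eta,1)^\beta$, and write $\Psi_j=ES_j(U_0)$. The volume of $U_0$ is at least $1/2$. The set $T-U_0$ is a disjoint union of rectangles $U_1,\dots,U_\beta$, each of volume at most $\eta$. By (2.14) with $k=4\beta$, we have $\sum_{a=1}^\beta ES_j(U_a)\le\Psi_j/4$. By (2.13), the variance bound and Chebyshev's inequality, with probability tending to one

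$$S_j(U_0)+\sum_{i\le n_j,\ t_i\notin U_0}\zeta_i-\sum_{a=1}^\beta S_j(U_a)\ge\Psi_j/2.\tag{2.15}$$

The indicator of $[\xi_i>x_j]$ has mean $\pi_j+g_j$ and variance at most $v_j+g_j$. By Kolmogorov's inequality, (2.13) and $n_jg_j\le4$, with probability tending to one

$$\operatorname{card}\{i\le k:\xi_i>x_j\}<k\pi_j+\Psi_j/2\qquad\text{for all }k\le n_j.\tag{2.16}$$

Pass to a subsequence along which (2.15) and (2.16) fail with summable probabilities and $\Psi_j/2>n_{j-1}$, where $n_0=0$. The $n_j$ then increase, because $\Psi_j\le n_j$.

Choose $\alpha\in(0,1)$ for which $F$ has a unique $\alpha$-quantile $x^*$. For a list $y$ of length $k$, let $M^0(y)$ be its $\lceil\alpha k\rceil$th smallest entry minus $x^*$. Then $M^0(\xi_{[k]})\to0$ almost surely. For $n_{j-1}<k\le n_j$ put $d_k=\lceil k\pi_j+\Psi_j/2\rceil$ and

$$M(y)=\max\{M^0(y),\ (d_k\text{th largest entry of }y)-x_j\},$$

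omitting the second term if $d_k>k$. This statistic satisfies (a) through (d). By (2.16), the second term is almost surely nonpositive at $y=\xi_{[k]}$ for all large $k$. So $M(\xi_{[k]})\to0$ almost surely.

Suppose that (2.15) holds. Let $L$ be the upper layer which contains $T-U_0$ and which attains $S_j(U_0)$ inside $U_0$. Let $t_l\in T_1$ with $l\le n_j$, so that $t_l\in L$. Any $L'\not\ni t_l$ is disjoint from $U_0$. Hence (2.15) shows that $A=\{i\le n_j:t_i\in L-L'\}$ satisfies $\sum_{i\in A}\zeta_i\ge\Psi_j/2$.

It follows that the size $k$ of $A$ lies in $(n_{j-1},n_j]$, and that at least $d_k$ entries of $\xi_A$ exceed $x_j+\delta$. Thus $M(\xi_A)>\delta$ for every such $L'$, and $\hat m_{n_j}(t_l)>\delta$. Almost surely every $t\in T_1$ lies above some observation point in $T_1$, and the conclusion follows because $\hat m_{n_j}$ is isotone. ∎

**COROLLARY 2.8.** *For $\beta\ge2$ the following are equivalent.*

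(i) *$F$ is regular.*

(ii) *For every $M$ satisfying (a) through (d), every continuous isotone $m$, every $\{t_i\}$ satisfying (2.2) and (2.4), and every compact $K$, almost sure convergence of $M(\xi_{[n]})$ to zero implies that of $\Delta_n$.*

(iii) *The same implication holds with convergence in probability on both sides.*

PROOF. Combine Theorems 2.1, 2.2 and 2.7, noting that $E_\beta$ and $(0,1)^\beta$ are order isomorphic. ∎

We have not determined whether regularity is necessary when $\beta=1$, nor the weakest condition on the points in case (II).

## 3. Examples

In each example $m$ is continuous, the errors are independent and identically distributed, and (2.2) holds.

EXAMPLE 3.1. Let $M$ be the sample mean, and suppose that $E\xi_1=0$ and (2.3) holds. Case (I) gives strong consistency. Under his own condition on the points, Wright (1979) proved this for errors which need not be identically distributed.

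If $E|\xi_1|^r<\infty$ for some $r>1$, the probability on the right of (2.6) is $o(n^{1-r})$ by Baum and Katz (1965). Hence $P[\Delta_n>\varepsilon]=o(n^{1-r})$ for every $\varepsilon>0$, in every dimension.

EXAMPLE 3.2. Let $\psi$ be continuous and strictly increasing with $\psi(0)=0$, and let $M(x)$ be the root $\theta$ of $\sum\psi(x_i-\theta)=0$. Properties (a) through (e) hold. Under (2.3), the isotonized estimator is therefore strongly consistent whenever $M$ is. No integrability of the scores is needed.

For instance, take $\psi(x)=\sinh(x^5)$ and standard normal errors, so that $E|\psi(\xi_1-\theta)|=\infty$ for every $\theta$. With $a_n=(2\log n)^{1/2}$, the two extremes of the sample are $\pm a_n+o(1)$ almost surely. For each $\varepsilon>0$, the most negative term of $\sum\psi(\xi_i-\varepsilon)$ thus eventually outweighs all the positive terms. By symmetry, $M(\xi_{[n]})\to0$ almost surely.

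On the other hand, for large $n$ we have $M(\xi_{[n]})>\varepsilon$ whenever $\xi_1>3a_n$ and all the other errors exceed $-2a_n$. This event has probability at least a fixed negative power of $n$. So neither the exponential hypothesis nor a strong law for integrable sums applies here, while Theorem 2.1 does.

The midrange also satisfies (e) and is strongly consistent for normal errors, so the same conclusion holds for it. For such errors, Example 3.3 of Robertson and Wright (1975) gives weak consistency on a linearly ordered set.

EXAMPLE 3.3. Every convex combination of order statistics satisfies (a) through (d), however its weights vary with the sample size. So does the Hodges–Lehmann estimator. These statistics generally lack (e). If $F$ is regular and (2.4) holds, their weak or strong consistency nevertheless passes to $\hat m_n$.

As an illustration, take Laplace errors and let $M$ be the average of the $k_n$th smallest and $k_n$th largest of $n$ observations, where $k_n\to\infty$ and $k_n=o(n)$. Chebyshev's inequality for binomial counts shows that these two order statistics of the errors are $\mp\log(n/2k_n)+o_p(1)$. By Theorem 2.2, $\Delta_n\to0$ in probability, however slowly $k_n$ increases.
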